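# When does increasing iterate averaging converge?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saddle-point solvers often report an average that gives later iterates more weight. This is known to be safe for mirror-type methods with bounded Bregman diameter and for CFR⁺. The known proofs do not cover entropic methods, dual averaging or the original CFR. We determine what happens for these methods.

With nondegenerate gradient noise of any size, their rescaled trajectories obey a universal law. On every matrix or extensive-form game, the limit points are almost surely all paths whose running averages are equilibria. Consequently, averages with weights $t^q$, $q>0$, approach equilibrium if and only if the equilibrium set is the intersection of the strategy space with an affine subspace. On one fixed $3\times3$ game, the upper limit of their residual is exactly $2(1-2^{-q})$, while uniform averages converge at the usual rate.

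With exact gradients, we find the worst-case residual of Mirror Prox and the primal-dual algorithm, up to constants, for all nondecreasing weights and all steep regularizers. Only summable perturbations of uniform weights keep the $O(1/T)$ rate.

## 1 Introduction

We study saddle-point problems
$$
\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ \phi(x,y)=\langle x,Ay\rangle, \tag{1}
$$
where $\mathcal X$ and $\mathcal Y$ are polytopes. These include matrix games and extensive-form games (EFGs) in sequence form. The *saddle-point residual* (SPR) of $z=(x,y)\in\mathcal Z=\mathcal X\times\mathcal Y$ is
$$
\epsilon_{\rm sad}(z)=\max_{y'\in\mathcal Y}\phi(x,y')-\min_{x'\in\mathcal X}\phi(x',y).
$$
It vanishes exactly on the equilibrium set $\mathcal Z^*$. A first-order method generates $z^1,z^2,\dots$ and reports
$$
\bar z^T=\frac1{S_T}\sum_{t=1}^Tw_tz^t,\qquad S_T=\sum_{t=1}^Tw_t. \tag{2}
$$

Gao, Kroer and Goldfarb [6] call a choice of positive nondecreasing weights an *increasing iterate averaging scheme* (IIAS). For $w_t=t^q$ they bound the SPR of the primal-dual algorithm (PDA) [4] and of Mirror Prox (MP) [13] by $O((q+1)\Omega/T)$, and they observe large practical gains. Related guarantees hold for CFR⁺ [2, 18], for tail averages of stochastic Mirror Descent (MD) [14], and for variance-reduced extragradient [12].

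The constant $\Omega$ is governed by the largest Bregman divergence between two feasible points. It is infinite for the entropy and the dilated entropy, the standard distance-generating functions (DGFs) for games. Likewise, regret matching, which underlies the original CFR [20], is noted in [7] as not known to be compatible with linear averaging. We show that these gaps reflect an actual failure of IIAS, and we describe it exactly.

**Summary of contributions.** We call an algorithm *lazy* if its regret is $O(\sqrt T)$ and each iterate is an $O(\sqrt T)$-best response to the sum of past gradients. Dual averaging and CFR are lazy. So are entropic MD and MP with their usual stochastic stepsizes.

1. Under nondegenerate noise, we identify all limit points of the rescaled trajectory of every lazy algorithm on every game (Theorem 1). The answer depends on neither the algorithm nor the noise level.
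2. We deduce a dichotomy for polynomial weights (Theorem 2). If $\mathcal Z^*=\mathcal Z\cap\operatorname{aff}\mathcal Z^*$, they keep the $O(T^{-1/2})$ rate. On every other game their SPR does not tend to zero. In particular, chance-sampled CFR with linear averaging fails almost surely on a fixed $3\times3$ game.
3. For exact gradients and steep DGFs, the worst-case SPR of MP and PDA has the order of $1/T$ plus the $\ell_1$ distance between the normalized weights and the uniform weights (Theorem 3). On a fixed game, barely nonsummable gradient errors already produce the full limit set of the noisy case (Theorem 4).

The closest negative results concern individual iterates. Cai et al. [3] show that optimistic follow-the-regularized-leader has no uniform last-iterate rate on $2\times2$ games, and [21] makes every iterate in the last third of an entropic run bad. Theorem 3 uses a rank-one version of their games, tuned to handle all weights at once. Muthukumar, Phade and Sahai [11] show that sampling noise prevents last-iterate convergence for a class of mean-based learners with optimal regret in $2\times2$ games. Bad iterates can have good averages, so these results do not decide our question.

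Laziness is a quantitative relative of weakened fictitious play [10] and mean-based learning [1]. Steering learners is studied in [5], and steering by vanishing payments in [19]. Our proof lets the noise supply such payments through a change of measure, in the spirit of the support theorem [17]. The form of Theorem 1 is modeled on Strassen's law [16].

**Organization.** Section 2 proves the limit-set theorem. Section 3 applies it to IIAS. Section 4 treats exact and nearly exact gradients, and Section 5 gives examples. The remaining proofs are in the appendix.

## 2 Lazy algorithms

**Problem setup and notation.** Norms are Euclidean. Put $F(z)=(Ay,-A^\top x)$, $M_F=\max_{\mathcal Z}\|F\|$ and $\Delta=\max\{1,\operatorname{diam}\mathcal Z\}$. The form $B(z,u)=\langle F(u),z\rangle$ is bilinear and skew-symmetric, and
$$
B(z,u)=\langle F(z),z-u\rangle,\qquad \epsilon_{\rm sad}(z)=\max_{u\in\mathcal Z}B(z,u).
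$$
By Hoffman's bound [8], there is a constant $H$ such that
$$
\operatorname{dist}(z,\mathcal Z^*)\le H\epsilon_{\rm sad}(z)\qquad(z\in\mathcal Z). \tag{3}
$$

In round $t$ an algorithm chooses $z^t\in\mathcal Z$ and receives $g^t=F(z^t)+\xi^t$. It may make auxiliary oracle calls and may depend on the horizon $T$. If it does not depend on $T$, we call it *anytime*. Write
$$
Z_t=\sum_{l\le t}z^l,\qquad N_t(u)=\sum_{l\le t}\langle\xi^l,z^l-u\rangle .
$$
The sum of the two players' regrets against $u\in\mathcal Z$ is
$$
\operatorname{Reg}_t(u)=\sum_{l\le t}\langle g^l,z^l-u\rangle=B(Z_t,u)+N_t(u). \tag{4}
$$
Define
$$
\mathsf R_T=\max_{0\le t\le T}\max_{u\in\mathcal Z}\operatorname{Reg}_t(u),\qquad
\mathsf L_T=\max_{0\le t<T}\Big[\max_{u\in\mathcal Z}\operatorname{Reg}_t(u)-\operatorname{Reg}_t(z^{t+1})\Big].
$$
The bracket is the amount by which $z^{t+1}$ fails to minimize $\langle g^1+\dots+g^t,\cdot\rangle$.

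**Definition.** An algorithm is *regular* if for every $M$ there is a $C$ with the following property: $\mathbb E\,\mathsf R_T\le C\sqrt T$ for every $T$ and every oracle, possibly biased and adaptive, whose answers have conditional second moments at most $M$. It is *lazy* if the same bound also holds for $\mathbb E\,\mathsf L_T$.

Let $\mathcal F_{t-1}$ contain everything that precedes the answer $g^t$, including $z^t$. Let $\mathbb H=\operatorname{span}(\mathcal Z-\mathcal Z)$.

**Noise assumption.** Conditionally on $\mathcal F_{t-1}$, the error $\xi^t$ has mean zero and uniformly bounded fourth moment. For some $\sigma>0$,
$$
\mathbb E\big[\langle h,\xi^t\rangle^2\mid\mathcal F_{t-1}\big]\ge\sigma^2\|h\|^2\qquad(h\in\mathbb H).
$$
Auxiliary answers have uniformly bounded conditional second moments.

The *rescaled trajectory* is $\gamma_T(s)=z^{\lceil sT\rceil}$, viewed in $L^2(0,1)$. Define
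$$
\mathcal A=\Big\{\gamma:(0,1]\to\mathcal Z\text{ measurable}\ :\ \frac1s\int_0^s\gamma\in\mathcal Z^*\text{ for all }s\in(0,1]\Big\}.
$$
A path in $\mathcal A$ may leave $\mathcal Z^*$, since only its running average is constrained. The following deterministic lemma shows that errors on the scale of the regret can force an algorithm along any such path.

**Lemma 1.** *Let $\gamma\in\mathcal A$ and $\eta>0$. There are an integer $k\ge2$, points $u_1,\dots,u_k\in\mathcal Z$ and a number $\theta>0$ with the following property. For $T\ge1/\theta$ and $0<r\le\theta T$, put $t_i=\lceil iT/k\rceil$, $I_i=\{t_{i-1}+1,\dots,t_i\}$ and*
$$
b^t=k^{i+1}\frac rT\,(z^t-u_i)\qquad(t\in I_i). \tag{5}
$$
*If a run satisfies*
$$
\mathsf R_T\le r,\qquad \mathsf L_T\le r,\qquad
\max_{t\le T,\,u\in\mathcal Z}\Big|\sum_{l\le t}\langle\xi^l-b^l,z^l-u\rangle\Big|\le r, \tag{6}
$$
*then $\|\gamma_T-\gamma\|_{L^2}\le\eta$. If $\gamma$ takes values in $\mathcal Z^*$, the condition on $\mathsf L_T$ is unnecessary.*

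*Proof.* Fix $z^\circ$ in the relative interior of $\mathcal Z^*$ and let $V=\operatorname{span}(\mathcal Z^*-z^\circ)$. For $u\in\mathcal Z$ put $\lambda(u)=-B(z^\circ,u)\ge0$. There is a $C_0>0$ such that $z^\circ\pm v\in\mathcal Z^*$ whenever $v\in V$ and $\|v\|\le1/C_0$. Hence
$$
|B(v,u)|\le C_0\|v\|\lambda(u)\qquad(v\in V,\ u\in\mathcal Z). \tag{7}
$$
Set $C_1=3+2HM_F$ and $C_2=5\Delta^2(2+2C_0\Delta+4C_0C_1\Delta)$.

*Step 1: the targets.* For $\kappa\in(0,1)$ and an integer $k$, let $k_0=\lceil\kappa k\rceil$ and
$$
u_i=z^\circ\quad(i\le k_0),\qquad u_i=k\int_{(i-k_0-1)/k}^{(i-k_0)/k}\gamma\quad(i>k_0).
$$
Since $\int_0^s(\gamma-z^\circ)\in V$ for every $s$, we have $u_i-z^\circ\in V$. For $i>k_0$, the sum $\sum_{j<i}u_j$ is $k_0z^\circ$ plus a nonnegative multiple of an equilibrium. Therefore
$$
-B\Big(\frac1k\sum_{j<i}u_j,\ u\Big)\ge\kappa\lambda(u)\qquad(i>k_0,\ u\in\mathcal Z). \tag{8}
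$$

Let $\tilde\gamma$ equal $u_i$ on $((i-1)/k,i/k]$. As $k\to\infty$, it tends in $L^2$ to the path that equals $z^\circ$ until time $\kappa$ and $\gamma(\cdot-\kappa)$ afterwards. That path tends to $\gamma$ as $\kappa\to0$. We can thus fix $\kappa$, and then $k\ge 2$, so that
$$
\|\tilde\gamma-\gamma\|_{L^2}\le\frac\eta3,\qquad
\sqrt{\frac{C_2}{\kappa k}}\le\frac\eta3,\qquad
C_0\Big(\sqrt{\frac{C_2}{\kappa k}}+\frac{2\Delta}k\Big)\le\frac\kappa4. \tag{9}
$$
Put $\nu_i=5\Delta^2k^ir$. Choose $\theta$ so small that the conditions on $T$ and $r$ imply
$$
T\ge k,\qquad \Delta\sqrt{k/T}\le\eta/3,\qquad C_0(2H\nu_k+k\Delta)\le\kappa T/4. \tag{10}
$$

*Step 2: consequences of small regret.* Since $|I_i|\le2T/k$, (4)–(6) give, for $t\le t_i$ and $u\in\mathcal Z$,
$$
|N_t(u)|\le r+2\Delta^2r\sum_{j=1}^ik^j\le\nu_i,\qquad B(Z_t,u)\le2\nu_i. \tag{11}
$$
Let $e_i=T^{-1}\sum_{t\in I_i}\|z^t-u_i\|^2$. Separating the contribution of $I_i$ gives $N_{t_i}(u_i)\ge k^{i+1}re_i-\nu_{i-1}$. The inequality $\operatorname{Reg}_{t_i}(u_i)\le r$ then yields
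$$
k^{i+1}re_i\le2\nu_{i-1}+\sum_{t\le t_i}B(u_i,z^t). \tag{12}
$$

We prove by induction on $i$ that
$$
e_i\le\frac{C_2}{\kappa k^2}. \tag{13}
$$
If $u_i\in\mathcal Z^*$, the sum in (12) is nonpositive and (13) follows. This covers $i\le k_0$, and it covers all $i$ when $\gamma$ takes values in $\mathcal Z^*$.

*Step 3: consequences of laziness.* Let $i>k_0$ and $t_{i-1}\le t<t_i$. Since $B(Z_t,z^\circ)\ge0$, we have
$$
\operatorname{Reg}_t(z^{t+1})\ge\operatorname{Reg}_t(z^\circ)-r\ge-2\nu_i .
$$
Thus $-B(Z_t,z^{t+1})\le3\nu_i$. By (3) and (11), some $p\in\mathcal Z^*$ satisfies $\|Z_t-tp\|\le2H\nu_i$. Consequently
$$
-B(tp,z^{t+1})\le C_1\nu_i. \tag{14}
$$

To bound the same quantity from below, write
$$
tp=\frac Tk\sum_{j<i}u_j+\Big(t-\frac{(i-1)T}k\Big)z^\circ+v,\qquad
v=t(p-z^\circ)-\frac Tk\sum_{j<i}(u_j-z^\circ)\in V.
$$
We estimate $v$ by replacing $tp$ with $Z_t$ and splitting $Z_t$ into blocks. Cauchy–Schwarz and $\big||I_j|-T/k\big|\le1$ give
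$$
\|v\|\le2H\nu_i+T\Big(\sum_{j<i}e_j\Big)^{1/2}+k\Delta+\frac{2\Delta T}k.
$$
By the induction hypothesis, (9) and (10), we have $C_0\|v\|\le\kappa T/2$. The coefficient of $z^\circ$ above is nonnegative, so (7) and (8) imply
$$
-B(tp,z^{t+1})\ge\frac{\kappa T}2\lambda(z^{t+1}).
$$
Combining this with (14) and summing over the block gives
$$
\sum_{t\in I_i}\lambda(z^t)\le\frac{4C_1\nu_i}{\kappa k}=\frac{4C_1}\kappa\nu_{i-1}.
$$

*Step 4: closing the induction.* By (11), the earlier blocks satisfy
$$
\sum_{t\le t_{i-1}}\lambda(z^t)=B(Z_{t_{i-1}},z^\circ)\le2\nu_{i-1}.
$$
By (7), $B(u_i,z^t)\le C_0\Delta\lambda(z^t)$. Substituting into (12), we obtain
$$
k^{i+1}re_i\le\Big(2+2C_0\Delta+\frac{4C_0C_1\Delta}\kappa\Big)\nu_{i-1},
$$
which proves (13).

It follows that $\gamma_T$ is within $(\sum_ie_i)^{1/2}\le\eta/3$ of the step function with values $u_i$ and breakpoints $t_i/T$. Moving the breakpoints to $i/k$ costs at most $\Delta\sqrt{k/T}\le\eta/3$. The first inequality in (9) completes the proof. ∎

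For $r$ of order $\sqrt T$, the drift (5) has size $O(T^{-1/2})$. Unbiased noise imitates such a drift with probability bounded away from zero, which gives the main theorem.

**Theorem 1.** *Run a lazy algorithm on (1) under the noise assumption.*

*(a) For every $\gamma\in\mathcal A$ and $\eta>0$,*
$$
\liminf_{T\to\infty}\mathbb P\big(\|\gamma_T-\gamma\|_{L^2}\le\eta\big)>0 .
$$

*(b) If the algorithm is anytime, then almost surely the sets of strong and of weak limit points of $(\gamma_T)$ in $L^2$ both equal $\mathcal A$.*

*If the algorithm is only regular, each $\mathcal Z^*$-valued path still satisfies (a). In the anytime case, almost surely all such paths are strong limit points and all weak limit points lie in $\mathcal A$.*

*Proof.* Fix $\gamma$, $\eta$ and $\delta\in(0,1)$. Define $b^t$ by (5) with $r=R\sqrt T$, where $R$ is chosen below. Then $b^t\in\mathbb H$ is $\mathcal F_{t-1}$-measurable.

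Let $\zeta^t$ be the projection of $\xi^t$ onto $\mathbb H$, and let $\hat\zeta^t=\zeta^t\mathbf 1\{\|\zeta^t\|\le K\}$. By the fourth-moment bound, we can fix $K$ so that
$$
\Sigma_t=\mathbb E[\hat\zeta^t(\hat\zeta^t)^\top\mid\mathcal F_{t-1}]\succeq\tfrac12\sigma^2I\quad\text{on }\mathbb H .
$$
Define
$$
\ell_t=\big\langle\Sigma_t^{-1}b^t,\ \hat\zeta^t-\mathbb E[\hat\zeta^t\mid\mathcal F_{t-1}]\big\rangle,\qquad
\Lambda_T=\prod_{t\le T}(1+\ell_t).
$$
Each $\ell_t$ has conditional mean zero, and $|\ell_t|\le C_3/\sqrt T$ with $C_3$ independent of $T$. For large $T$, therefore, $d\mathbb Q_T=\Lambda_T\,d\mathbb P$ is a probability measure and
$$
\mathbb E\Lambda_T^2\le(1+C_3^2/T)^T\le e^{C_3^2}. \tag{15}
$$

Under $\mathbb Q_T$ the conditional mean of $\zeta^t$ is $\mathbb E[\zeta^t\ell_t\mid\mathcal F_{t-1}]=b^t$. The conditional second moments of the answers at most double. Laziness thus bounds the $\mathbb Q_T$-expectations of the first two quantities in (6) by $O(\sqrt T)$.

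The sum in the third quantity is a $\mathbb Q_T$-martingale and is affine in $u$. Doob's inequality, applied at each vertex of $\mathcal Z$, bounds its expectation by $O(\sqrt T)$ as well. None of these constants depends on $R$. By Markov's inequality we can fix $R$ so that (6) has $\mathbb Q_T$-probability at least $1-\delta$ for all large $T$. Lemma 1 gives
$$
\mathbb Q_T\big(\|\gamma_T-\gamma\|_{L^2}\le\eta\big)\ge1-\delta. \tag{16}
$$
By (15) and Cauchy–Schwarz, this event has $\mathbb P$-probability at least $(1-\delta)^2e^{-C_3^2}$. This proves (a).

Now let the algorithm be anytime. We claim that $\mathbb Q_T(E)\to\mathbb P(E)$ for every event $E$ determined by the infinite run. For $E\in\mathcal F_m$ this holds because $\prod_{t\le m}(1+\ell_t)\to1$ uniformly. A general $E$ can be approximated in $\mathbb P$-measure by such events, and (15) makes the approximation uniform over the $\mathbb Q_T$.

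Apply the claim to the event that $\|\gamma_T-\gamma\|_{L^2}>\eta$ for all $T\ge T_1$. By (16), its probability is at most $\delta$. Since $\delta$ is arbitrary, it is a null event. Taking all $T_1$, rational $\eta$ and a countable dense set of paths shows that almost surely every $\gamma\in\mathcal A$ is a strong limit point.

For the converse, put $\Gamma_T=\max_{t\le T}\max_uB(Z_t,u)$. By (4), regularity and Doob's inequality,
$$
\mathbb E\Gamma_T=O(\sqrt T). \tag{17}
$$
Borel–Cantelli along $T=2^j$ gives $\Gamma_T=o(T)$ almost surely. Every weak limit point $\gamma$ is then $\mathcal Z$-valued and satisfies $B(\int_0^s\gamma,u)\le0$ for all $s$ and $u$. Hence it lies in $\mathcal A$.

The assertions for regular algorithms follow by the same argument from the last sentence of Lemma 1. ∎

## 3 Increasing averages of lazy algorithms

We say that $\mathcal Z^*$ is a *slice* if $\mathcal Z^*=\mathcal Z\cap\operatorname{aff}\mathcal Z^*$. For $q\ge0$ define
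$$
\mathcal C_q=\Big\{(q+1)\int_0^1s^q\gamma(s)\,ds:\ \gamma\in\mathcal A\Big\},\qquad
\Phi_q=\max_{z\in\mathcal C_q}\epsilon_{\rm sad}(z).
$$
The set $\mathcal C_q$ is compact because $\mathcal A$ is weakly compact. Both objects depend only on the game and on $q$. The next theorem is proved in Appendix A.1.

**Theorem 2.** *Run a lazy algorithm under the noise assumption, with weights $w_t=t^q$.*

*(a) If the algorithm is anytime, then almost surely the set of limit points of $(\bar z^T)$ is $\mathcal C_q$, and $\limsup_T\epsilon_{\rm sad}(\bar z^T)=\Phi_q$.*

*(b) If $q=0$ or $\mathcal Z^*$ is a slice, then $\Phi_q=0$ and $\mathbb E\,\epsilon_{\rm sad}(\bar z^T)=O(T^{-1/2})$.*

*(c) In all other cases, $\Phi_q>0$ and $\liminf_T\mathbb E\,\epsilon_{\rm sad}(\bar z^T)>0$.*

*(d) If $|\phi|\le1$ on $\mathcal Z$, then $\Phi_q\le2(1-2^{-q})$. Equality holds for the game (19) below.*

Even the case $q=0$ is informative, since $\mathcal C_0=\mathcal Z^*$. By the last part of Theorem 1, the uniform averages of any regular anytime algorithm accumulate at every equilibrium. Under nondegenerate noise, $O(\sqrt T)$ regret is therefore incompatible with selecting one equilibrium from several.

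We next identify two families to which these results apply.

**Dual averaging and its predictive variants.** Let $\psi$ be continuous and strongly convex on $\mathcal Z$, and set
$$
z^t=\arg\min_{z\in\mathcal Z}\Big\{\Big\langle m^t+\sum_{l<t}g^l,\ z\Big\rangle+\frac{\psi(z)}{\tau_t}\Big\}. \tag{18}
$$
Here $\tau_t=\tau/\sqrt t$ or $\tau_t=\tau/\sqrt T$. The prediction $m^t$ is zero, the previous answer, or an auxiliary answer obtained in round $t$. This covers dual averaging [15], Hedge and optimistic Hedge. With constant steps it also covers stochastic MD and MP with the entropy or the dilated entropy.

**Counterfactual regret minimization.** CFR [20] runs regret matching at every information set, using the counterfactual losses computed from $g^t$. We take simultaneous updates, with uniform play when no regret is positive. On a matrix game this is ordinary regret matching.

**Proposition 1.** *Algorithm (18) and CFR are lazy.*

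The proof is in Appendix A.2. We change only the reported average. Variants that also reweight the regrets, such as Linear CFR [2], are different algorithms.

## 4 Mirror-type algorithms with accurate gradients

We now return to the constant stepsizes and $O(1/T)$ rates of [6]. Consider a DGF that is continuous and strongly convex on its domain and differentiable on the relative interior. Call it *steep* if its proximal steps always stay in the relative interior. The entropy, the dilated entropy and the von Neumann entropy are steep. Write $D$ for the Bregman divergence and
$$
\operatorname{Prox}_z(g)=\arg\min_u\{\langle g,u\rangle+D(u,z)\}.
$$

Fix a relatively interior starting point $z^0$. With $\hat z^1=z^0$, MP computes
$$
z^t=\operatorname{Prox}_{\hat z^t}(\tau F(\hat z^t)),\qquad \hat z^{t+1}=\operatorname{Prox}_{\hat z^t}(\tau g^t).
$$
PDA computes
$$
x^{t+1}=\operatorname{Prox}_{x^t}\big(\tau\nabla_x\phi(x^t,y^t)\big),\qquad
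y^{t+1}=\operatorname{Prox}_{y^t}\big(-\tau'\nabla_y\phi(2x^{t+1}-x^t,y^t)\big).
$$

**Exact gradients.** Here $\mathcal X$ and $\mathcal Y$ may be any compact convex sets with more than one point, each with a steep DGF. Let $\mathcal G$ be the class of biaffine $\phi$ with $|\phi|\le1$ on $\mathcal Z$, and let $g^t=F(z^t)$, where $F=(\nabla_x\phi,-\nabla_y\phi)$. Fix stepsizes small enough that the standard bounds [4, 13] give uniform averages an SPR of $O(1/T)$, uniformly over $\mathcal G$. Put
$$
\rho_T(w)=\sum_{t=1}^T\Big|\frac{w_t}{S_T}-\frac1T\Big|.
$$

**Theorem 3.** *For MP and for PDA there are constants $c,C>0$ such that, for all $T$ and all weights $0\le w_1\le\dots\le w_T$ with $w_T>0$,*
$$
c\Big(\frac1T+\rho_T(w)\Big)\le\sup_{\phi\in\mathcal G}\epsilon_{\rm sad}(\bar z^T)\le C\Big(\frac1T+\rho_T(w)\Big).
$$
*A fixed positive nondecreasing sequence of weights has worst-case rate $O(1/T)$ if and only if it has a finite limit $w_\infty$ and $\sum_t(w_\infty-w_t)<\infty$.*

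The proof is in Appendix A.3. Weights $t^q$ with $q>0$ have a worst-case SPR that does not vanish. Even $w_t=\log(t+1)$ gives only $\Theta(1/\log T)$.

For separable DGFs $\sum_ih(x_i)$ on simplices, with $h$ continuously differentiable on $(0,1]$, this completes the analysis of [6]. If $h'(0+)$ is finite, the Bregman diameter is finite and their bound applies. Otherwise the DGF is steep and Theorem 3 applies.

**Nearly exact gradients.** The bad game in Theorem 3 depends on $T$. Lemma 1 removes this dependence if we allow errors whose total size grows arbitrarily slowly. The proof is in Appendix A.4.

**Theorem 4.** *Fix a game (1) and a steep, $1$-strongly convex DGF. Run MP with $\tau\|A\|\le1/2$, and let $\omega(t)>0$ be nondecreasing and unbounded. There is a deterministic sequence of errors with $\sum_{l\le t}\|\xi^l\|\le\omega(t)$ for all $t$ such that:*

- *the uniform averages have SPR $O(\omega(T)/T)$;*
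- *for every $q\ge0$, the set of limit points of the averages with weights $t^q$ is $\mathcal C_q$.*

## 5 Examples

**Matrix games.** Let
$$
A=\begin{pmatrix}0&0&-1\\0&0&1\\1&-1&0\end{pmatrix}. \tag{19}
$$
The optimal strategies of either player are $(1-p,p,0)$ with $0\le p\le1/2$, so $\mathcal Z^*$ is not a slice.

Consider the path on which both players use action 1 until time $1/2$ and action 2 afterwards. It lies in $\mathcal A$. Action 3 would punish the second half of this path, but a lazy player avoids it because of the deficit it accumulated in the first half.

For every lazy anytime algorithm, the almost sure upper limit of the SPR on this game is as follows. The largest possible SPR is $2$.

| Averaging | uniform | linear | quadratic | cubic |
|---|---|---|---|---|
| $\limsup_T\epsilon_{\rm sad}(\bar z^T)$ | $0$ | $1$ | $3/2$ | $7/4$ |

Chance sampling supplies suitable noise. Suppose that both players of an $n\times m$ game evaluate their gradients with $A+\varsigma E_t$, where $E_t$ has fresh independent fair signs and $\varsigma>0$. For $h=(h_1,h_2)\in\mathbb H$, the conditional variance of $\langle h,\xi^t\rangle$ is $\varsigma^2\|h_1y^\top-xh_2^\top\|_F^2$. This matrix has row sums $h_1$ and column sums $-h_2$, so the variance is at least $\varsigma^2\|h\|^2/(n+m)$.

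A unique equilibrium is a slice, so generic matrix games are asymptotically safe. The failure nevertheless persists at horizon $T$ for games within $O(T^{-1/2})$ of (19). Such a perturbation adds $O(\sqrt T)$ to the last quantity in (6), which is absorbed by increasing $R$ in the proof of Theorem 1(a).

**Extensive-form games.** In Kuhn poker [9], the second player's optimal strategy is unique. The first player's optimal strategies form a segment on which the jack is bet with probability $a$ and the king with probability $3a$, for $0\le a\le1/3$. Feasibility alone determines both endpoints. Thus $\mathcal Z^*$ is a slice and Theorem 2(b) applies.

In contrast, let the maximizer choose whether to stay out or enter. After entry, the minimizer fights or yields. If the payoffs satisfy
$$
\text{fight}<\text{out}<\text{yield},
$$
the minimizer's optimal strategies are those that fight often enough to deter entry. They form a proper subinterval of the strategy space with nonempty interior. With nondegenerate additive gradient noise, Theorem 2(c) therefore applies on an open set of terminal payoffs of this three-leaf game.

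## 6 Conclusion

For lazy algorithms with noisy gradients, the convergence of uniform averages is the only restriction on the limiting trajectories. This gives an exact criterion for the games on which polynomial averaging converges, and an exact value for the limiting error on the others. With exact gradients and steep DGFs, the worst-case loss is proportional to the departure from uniform weights. A bounded Bregman diameter, provided for example by the Euclidean DGF or the shifted entropy [13], restores the guarantee of [6].

Our fixed-game results require nondegenerate noise or small gradient errors. They do not decide whether noiseless CFR with linear averaging converges on every fixed game.

## Appendix A. Proofs

### A.1 Proof of Theorem 2

**(a)** We have $\bar z^T=\int_0^1(Tw_{\lceil sT\rceil}/S_T)\,\gamma_T(s)\,ds$, and the scalar factor tends uniformly to $(q+1)s^q$. Every subsequence of $(\gamma_T)$ has a weakly convergent subsequence. The claim follows from Theorem 1(b).

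**(b)** For $q=0$, use (17) and $\mathcal C_0=\mathcal Z^*$. Now suppose that $\mathcal Z^*$ is a slice, and take $z^\circ$ and $V$ as in Lemma 1. Differentiating $\int_0^s(\gamma-z^\circ)\in V$ shows that each $\gamma\in\mathcal A$ lies in $\mathcal Z\cap\operatorname{aff}\mathcal Z^*=\mathcal Z^*$ almost everywhere. Hence $\Phi_q=0$.

For the rate, let $\Pi$ be the orthogonal projection onto $V^\perp$ and put $v_t=\Pi(Z_t-tz^\circ)$. By (3), $\|v_t\|\le H\Gamma_T$ for $t\le T$. Summation by parts gives
$$
S_T\,\Pi(\bar z^T-z^\circ)=w_Tv_T-\sum_{t<T}(w_{t+1}-w_t)v_t.
$$
Therefore
$$
\operatorname{dist}(\bar z^T,\operatorname{aff}\mathcal Z^*)\le\frac{2Hw_T\Gamma_T}{S_T}\le\frac{2H(q+1)\Gamma_T}T.
$$
Hoffman's bound for $\mathcal Z\cap\operatorname{aff}\mathcal Z^*$ bounds $\operatorname{dist}(\bar z^T,\mathcal Z^*)$ by a constant multiple of this quantity. Since $\epsilon_{\rm sad}$ is Lipschitz, (17) gives the rate.

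**(c)** Take $z'\in(\mathcal Z\cap\operatorname{aff}\mathcal Z^*)\setminus\mathcal Z^*$. Since $z^\circ$ is relatively interior, there is an $a\in(0,1)$ such that, for $s\in[0,1]$, the point $z^\circ+s(z'-z^\circ)$ is an equilibrium exactly when $s\le a$.

Let $\gamma$ equal $z^\circ$ until time $1-a$ and $z'$ afterwards. Then $\gamma\in\mathcal A$. Its weighted average gives $z'$ the weight $1-(1-a)^{q+1}>a$, so it is not an equilibrium. Thus $\Phi_q>0$. Theorem 1(a), applied to this path with small $\eta$, gives the bound on the expectation.

**(d)** For $\gamma\in\mathcal A$ and $u\in\mathcal Z$, the function $f(s)=B(\gamma(s),u)$ satisfies $|f|\le2$ and $\int_0^1f\le0$. Hence
$$
(q+1)\int_0^1s^qf\le(q+1)\int_0^1(s^q-2^{-q})f\le2(q+1)\int_0^1|s^q-2^{-q}|\,ds=2(1-2^{-q}).
$$
In game (19), take the path of Section 5 and let $u$ be the profile in which both players use action 3. Then $f=-2$ before time $1/2$ and $f=2$ afterwards, so equality holds. ∎

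### A.2 Proof of Proposition 1

For (18), normalize $\psi$ to be $1$-strongly convex with $0\le\psi\le\Omega_0$. Let $\hat z^t$ be the minimizer with $m^t$ omitted. Strong convexity gives $\|z^t-\hat z^t\|\le\tau_t\|m^t\|$. The dual averaging inequality [15] states that, for nonincreasing steps,
$$
\sum_{l\le t}\langle g^l,\hat z^l-u\rangle\le\frac{\Omega_0}{\tau_t}+\frac12\sum_{l\le t}\tau_l\|g^l\|^2.
$$
This inequality and the minimality in (18) give
$$
\mathsf R_T\le\frac{\Omega_0}{\tau_T}+\sum_{t\le T}\tau_t\big(\|g^t\|^2+\|m^t\|^2\big),\qquad
\mathsf L_T\le\frac{\Omega_0}{\tau_T}+\Delta\Big(\sum_{t\le T}\|m^t\|^2\Big)^{1/2}.
$$
Both right-hand sides have expectation $O(\sqrt T)$.

For CFR, let $\pi_J^t$ be the behavioral strategy at information set $J$. The counterfactual losses and values are
$$
c^t_{Ja}=g^t_{Ja}+\sum_{J'\text{ child of }Ja}v^t_{J'},\qquad v_J^t=\langle\pi_J^t,c_J^t\rangle .
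$$
Put $R^t_{Ja}=\sum_{l\le t}(v_J^l-c^l_{Ja})$. The sequence-form constraints make the nonroot values cancel, giving the usual decomposition
$$
\operatorname{Reg}_t(u)=\sum_{J,a}u_{Ja}R^t_{Ja}, \tag{20}
$$
where $J$ ranges over the information sets of both players.

The increment $R_J^t-R_J^{t-1}$ has norm $O(\|g^t\|)$. It is orthogonal to $\pi_J^t$, and hence to $[R_J^{t-1}]_+$. Thus $\|[R_J^t]_+\|^2\le C\sum_{l\le t}\|g^l\|^2$, and (20) gives regularity.

Each $R_J^t$ is either zero or has a positive entry. Indeed, if $R_J^{t-1}$ has a positive entry, then $\langle R_J^t,\pi_J^t\rangle=\langle R_J^{t-1},\pi_J^t\rangle>0$. If $R_J^{t-1}=0$, then $\pi_J^t$ is uniform and the entries of $R_J^t$ sum to zero.

It follows that $\pi_J^{t+1}$ is supported on nonnegative entries of $R_J^t$. By (20), $\operatorname{Reg}_t(z^{t+1})\ge0$, so $\mathsf L_T\le\mathsf R_T$. ∎

### A.3 Proof of Theorem 3

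The SPR is a maximum of affine functions bounded by $2$ in absolute value. Changing the weights from uniform therefore changes it by at most $2\rho_T(w)$. This proves the upper bound.

**Reduction to two scalars.** Choose affine functions $\alpha$ on $\mathcal X$ and $\beta$ on $\mathcal Y$, each with range $[0,1]$. Taking $\tau'=\tau$ for MP, define
$$
P(s)=\alpha\big(\operatorname{Prox}_{x^0}(\tau s\nabla\alpha)\big),\qquad
Q(s)=\beta\big(\operatorname{Prox}_{y^0}(\tau's\nabla\beta)\big).
$$
Both functions are continuous and nonincreasing, and steepness makes them positive.

The function $\min_x\{\tau s\alpha(x)+D(x,x^0)\}$ is bounded for $s\ge0$ and has derivative $\tau P(s)$. Thus $P$ is integrable on $[0,\infty)$, and so is $Q$. By monotonicity,
$$
sP(s)\to0,\qquad sQ(s)\to0\qquad(s\to\infty). \tag{21}
$$

For a steep DGF, successive proximal steps compose by adding their gradients. On $\phi=\alpha/T$, the first $T$ iterates therefore satisfy $\alpha(x^t)\ge P(1)$. Hence
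$$
\sup_{\mathcal G}\epsilon_{\rm sad}(\bar z^T)\ge P(1)/T. \tag{22}
$$
Since $\rho_T\le2$, we may now assume that $T$ is large.

For $\kappa,\delta\in(0,1/2]$, consider
$$
\phi(x,y)=(\kappa-\alpha(x))(\beta(y)-\delta).
$$
Write $\alpha_t=\alpha(x^t)$ and $\beta_t=\beta(y^t)$, and put
$$
p_t=\sum_{l=1}^t(\delta-\beta_l),\qquad d_t=\sum_{l=1}^t(\alpha_l-\kappa).
$$
In both algorithms, the accumulated gradient coefficients that define $x^{t+1}$ and $y^{t+1}$ differ from $p_t$ and $d_t$ by at most $2$. For MP the difference is one extra gradient. For PDA the differences are $\delta-\beta_0$ and $2\alpha_{t+1}-\alpha_0-\kappa$. Thus
$$
P(p_t+2)\le\alpha_{t+1}\le P(p_t-2),\qquad \beta_{t+1}\le Q(d_t-2). \tag{23}
$$

Let $a=P(3)/2$ and $J=\sum_{t\ge0}Q(at-2)<\infty$. Using (21) and integrability, fix $\kappa\le a/4$ and then $d_*>0$ so that
$$
P\Big(\frac a{2\kappa}-J-5\Big)\le\frac\kappa2,\qquad
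\sum_{j\ge0}Q\Big(d_*-2+\frac{j\kappa}2\Big)\le1. \tag{24}
$$
We consider $1/T\le\delta\le4/(\kappa^2T)$. Put $n=\lceil1/\delta\rceil$ and $m=\lfloor an/(2\kappa)\rfloor\ge2n$.

**The deficit $d_t$ first rises and then falls.** For $t<n$ we have $p_t\le1$, so $\alpha_{t+1}\ge2a$. Also, $d_t$ decreases by at most $\kappa$ per step. Therefore
$$
d_t\ge at\quad(t\le n),\qquad d_t\ge an/2\quad(n\le t\le m). \tag{25}
$$
For large $T$, (21) and (23) give
$$
\sum_{t=1}^m\beta_t\le J+mQ(an/2-2)\le J+1 .
$$
Hence $p_m\ge a/(2\kappa)-J-2$.

We claim that, for $t\ge m$,
$$
d_m,\dots,d_t\ge d_*\quad\Longrightarrow\quad d_{t+1}\le d_t-\kappa/2. \tag{26}
$$
Suppose this holds at the preceding times. Then $d_l\ge d_*+(t-l)\kappa/2$ for $m\le l\le t$, so (23) and (24) give $\sum_{l=m+1}^t\beta_l\le1$. Thus $p_t\ge a/(2\kappa)-J-3$, and $\alpha_{t+1}\le\kappa/2$ by (24). This proves (26).

**Choosing $\delta$.** Let $t_0=\lfloor d_*/a\rfloor+1$. The quantity $\min_{t_0\le t\le T}d_t$ is continuous in $\delta$.

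At $\delta=1/T$ it exceeds $d_*$, by (25). At $\delta=4/(\kappa^2T)$ it is smaller than $d_*$. Otherwise (26) would give $d_T\le m-(T-m)\kappa/2<0$, because $m\le a\kappa T/4$ at this value of $\delta$.

Fix a $\delta$ for which the minimum equals $d_*$. For large $T$ we have $an/4>d_*$, so (25) forces $T>m$. Then (26) shows that $d_T=d_*$.

The average of $\kappa-\alpha_t$ over $s<t\le T$ is $(d_s-d_*)/(T-s)$. By (25) and (26), it is at least
$$
\frac{as-2d_*}T\quad(s\le n),\qquad
\frac{an}{4T}\ge\frac{a\kappa^2}{16}\quad(n\le s\le m),\qquad
\frac\kappa2\quad(m\le s<T).
$$
In every case it is at least $(c's-2d_*)/T$, where $c'=a\kappa^2/16$.

**Combining the suffixes.** Set $w_0=0$. The average (2) is a mixture of these suffix averages with probabilities
$$
\mu_s=\frac{(w_{s+1}-w_s)(T-s)}{S_T},\qquad 0\le s<T .
$$
The weights of suffix $s$ are at $\ell_1$ distance $2s/T$ from uniform, so $\rho_T(w)\le2\sum_s\mu_ss/T$. It follows that
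$$
\kappa-\alpha(\bar x^T)\ge\frac{c'}2\rho_T(w)-\frac{2d_*}T.
$$
Test the SPR against $(x',y')$ with $\alpha(x')=\kappa$ and $\beta(y')=1$. This gives
$$
\epsilon_{\rm sad}(\bar z^T)\ge(1-\delta)\big(\kappa-\alpha(\bar x^T)\big).
$$
Together with (22), this proves the lower bound.

**The summability criterion.** Let $\bar w_T=S_T/T$, which tends to $w_\infty\in(0,\infty]$. If $T\rho_T=\sum_{t\le T}|1-w_t/\bar w_T|$ is bounded, Fatou's lemma gives $\sum_t(1-w_t/w_\infty)<\infty$. This also forces $w_\infty<\infty$. Conversely,
$$
T\rho_T\le\frac2{w_1}\sum_t(w_\infty-w_t).\qquad∎
$$

### A.4 Proof of Theorem 4

Replacing $\omega$ by $\min\{\omega,\sqrt t\}$, we may assume $\omega(t)=o(t)$. The basic MP inequality [13] is
$$
\tau\langle g^t,z^t-u\rangle\le D(u,\hat z^t)-D(u,\hat z^{t+1})+\frac{\tau^2}2\|g^t-F(\hat z^t)\|^2-\frac12\|z^t-\hat z^t\|^2.
$$
Since $\tau\|A\|\le1/2$, the last two terms sum to at most $\tau^2\|\xi^t\|^2$.

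By steepness, $z^t$ has the form (18) with $\tau_t=\tau$, $\psi=D(\cdot,z^0)$ and $m^t=F(\hat z^t)$. Hence, whenever $\sum_t\|\xi^t\|^2\le1$,
$$
\mathsf R_T,\ \mathsf L_T\le r_0:=\frac1\tau\max_{u\in\mathcal Z}D(u,z^0)+\tau+\Delta M_F.
$$

Choose paths $\gamma^{(j)}\in\mathcal A$ so that each member of a countable dense subset occurs infinitely often. We define the errors in stages, starting from $T_0=0$.

Suppose the errors are fixed through time $T_{j-1}$, and let $m$ be the sum of their norms. Apply Lemma 1 to $\gamma^{(j)}$ with $\eta=1/j$ and $r=r_0+\Delta m+1$. Its drift satisfies $\|b^t\|\le K/T$ for a constant $K$ independent of the horizon $T$.

Choose $T'\ge T_{j-1}$ with $\omega(T')\ge m+K$. Then choose $T_j>T'$ so large that the lemma applies at horizon $T_j$ and
$$
\Delta KT'/T_j\le1,\qquad K^2/T_j\le2^{-j}.
$$
Set $\xi^t=0$ for $T_{j-1}<t\le T'$ and $\xi^t=b^t$ for $T'<t\le T_j$. This is well defined because $z^t$ is computed before $\xi^t$ is used.

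The resulting errors satisfy $\sum_t\|\xi^t\|^2\le1$ and $\sum_{l\le t}\|\xi^l\|\le\omega(t)$. Condition (6) holds at every horizon $T_j$, so $\|\gamma_{T_j}-\gamma^{(j)}\|_{L^2}\le1/j$. Thus every path in $\mathcal A$ is a strong limit point.

By (4), the uniform averages have SPR at most $(r_0+\Delta\omega(T))/T$. Hence every weak limit point lies in $\mathcal A$. The argument for Theorem 2(a) now identifies the limit points of the weighted averages. ∎
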